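# The Long-Run Confidence of Pairwise Differentiable Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Differentiable Gradient Descent (PDGD) samples result lists from its own scores, so its score gaps decide when exploration stops. We determine these gaps for a model with one score per document, any list length $K\ge2$, any constant learning rate, and relevance grades that may be tied. Almost surely, the first $K-1$ ranks become correct. Their gaps grow like $\frac12\log t$ between different grades and like $\frac13\log t$ between equal grades. However, all documents worse than the $(K-1)$-th end up at the same distance below it, to leading order, whatever their grades. As a result, the probability of showing a suboptimal list is $t^{-1/2+o(1)}$, $t^{-1/6+o(1)}$ or $t^{-o(1)}$, depending on the ties around position $K$. With distinct grades and more documents than positions, the expected regret is not sublinear, even though the updates are pairwise unbiased. Sampling one extra document that is never shown reduces the regret to at most $T^{1/2+o(1)}$ in every case.

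## 1 Introduction

A ranker that learns from clicks must sometimes show lists that it believes to be inferior. In Online Learning to Rank (OLTR) it therefore matters when exploration stops. PDGD, introduced by Oosterhuis and de Rijke [1], has no exploration schedule. It samples from a Plackett–Luce distribution, whose concentration its authors interpret as the confidence of the model. They prove that the expected update for a document pair has the sign of the user's preference, and is zero for equally relevant documents.

These signs do not determine how confident the model becomes, for two reasons:

1. An update with mean zero still has variance, so tied documents can move apart.
2. Pairs compete. Suppose that two of three documents are shown, and that the scores $y_1>y_2>y_3$ are correctly ordered. The first document pushes the second down at a rate of order $e^{-2(y_1-y_2)}$. Every update involving the third has a rate of order $e^{-2(y_1-y_3)}$. A large gap $y_2-y_3$ therefore *shrinks*, although each pair is updated correctly in expectation.

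We study both effects through three research questions:

- **RQ1** How confident does PDGD become about each document?
- **RQ2** Does PDGD stop displaying suboptimal lists?
- **RQ3** Can any failure be repaired without changing how lists are sampled from the scores?

We consider a single query with a free score for every document, so no failure can be attributed to model capacity. Our results concern the actual stochastic algorithm and are asymptotic.

## 2 Related Work

### 2.1 Guarantees for PDGD

Oosterhuis and de Rijke [1] leave regret bounds to future work. They later isolate the sign condition behind their proof, and note that such bounds are still missing [2]. Ai et al. [3] observe that unbiasedness for each pair does not imply unbiasedness of the summed loss, and the update is known to depend on position bias [4]. We know of no previous convergence theorem for PDGD. Methods with explicit confidence sets, such as TopRank [5], have logarithmic regret in standard click models.

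### 2.2 Softmax policies with constant learning rates

The closest results concern bandits that choose a single action. Mei et al. [6] prove that the stochastic gradient bandit converges almost surely for every constant learning rate when there are no ties. Robertson et al. [7] allow ties. We borrow from this work the idea that accumulated drift dominates accumulated noise. Logarithmic growth of margins is familiar from separable classification [8].

Our contribution is the limiting score profile for whole lists, including ties. It shows that the convergence familiar from bandits extends to the first $K-1$ positions of PDGD and can fail at the last.

## 3 Method

Section 3.1 specifies the algorithm, and Section 3.2 states the main theorem. Table 1 collects the notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $\gamma_1\ge\dots\ge\gamma_n$ | grades of documents $1,\dots,n$, not all equal |
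| $K$, $m$ | list length, $2\le K\le n$, and $m=K-1$ |
| $s_k(t)$ | score of document $k$ at impression $t$ |
| $y_1\ge\dots\ge y_n$ | sorted scores |
| rank, position | place in the score order, place in the displayed list |
| head, tail | documents at ranks $\le m$, documents at ranks $>m$ |
| tied pair, strict pair | equal grades, different grades |

### 3.1 PDGD with one score per document

At each impression, a list $R$ of $K$ documents is sampled without replacement, with probabilities proportional to $e^{s_k}$. A preference $k>_c l$ is inferred if $k$ is clicked, $l$ is displayed but not clicked, and $l$ appears no later than one position after the last click. Let $R^*$ be $R$ with $k$ and $l$ swapped. Each inferred preference transfers the amount

$$\eta\,\rho\,\psi(s_k-s_l),\qquad \rho=\frac{P(R^*)}{P(R)+P(R^*)},\qquad \psi(x)=\frac{e^x}{(1+e^x)^2},$$

from $s_l$ to $s_k$. This is Algorithm 1 of [1] with one-hot features. The sum of the scores is conserved, and we normalize it to zero.

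### 3.2 The limiting score profile

**Theorem 1.** *Fix any $\eta>0$ and any initial scores, and let $p$ be the number of documents with grade at least $\gamma_m$. Under Assumptions 1–3 below, almost surely the head has grades $\gamma_1,\dots,\gamma_m$, in this order, at all sufficiently large times. Moreover, along a set of times of density one,*

$$\frac{y_i-y_{i+1}}{\log t}\to\begin{cases}1/2,&\gamma_i>\gamma_{i+1},\\ 1/3,&\gamma_i=\gamma_{i+1},\end{cases}\qquad(i<m),$$

$$\frac{y_m-y_j}{\log t}\to\begin{cases}(1-3^{m-j})/2,&m<j\le p,\\ 1/2,&j>p.\end{cases}$$

**Assumptions.** For a list containing $k$ and $l$, write $q_{kl}(R)=P(k>_cl\mid R)+P(k>_cl\mid R^*)$.

*Assumption 1.* Given the past and the list, the distribution of clicked positions depends only on the displayed sequence of grades.

*Assumption 2.* If $\gamma_k>\gamma_l$, then $q_{kl}(R)>q_{lk}(R)$, unless both are zero.

*Assumption 3.* If $k$ and $l$ are adjacent in $R$, then $q_{kl}(R)+q_{lk}(R)>0$.

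Assumption 2 is weaker than the sign condition of [1, 2]. Assumption 3 ensures that tied documents receive noisy feedback.

All three hold if position $a$ is clicked independently with probability $\chi_a\gamma_{R_a}\in(0,1)$, for any position bias $\chi$. Indeed, for positions $a<b$,
$$q_{kl}-q_{lk}=(\varphi\chi_a+\chi_b)(\gamma_k-\gamma_l),$$
where $\varphi$ is the probability that $b$ counts as observed, given a click at $a$ and none at $b$.

## 4 Proof of the Main Theorem

We first show that only the fastest pairs move appreciably. We then prove that the head stabilizes, and finally compute the gaps. Constants $c,C>0$ may depend on the instance, on $\eta$ and on the initial scores.

### 4.1 Update rates

Let $X_{kl}(t)$ be the net transfer from $l$ to $k$. Let $b_{kl}=E_tX_{kl}$ and $v_{kl}=E_tX_{kl}^2$, where $E_t$ conditions on the past. For documents at ranks $i<j$, define the *level*

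$$\lambda_{kl}=2\,(y_{\min(i,m)}-y_j)+\mathbf 1[\gamma_k=\gamma_l]\,(y_i-y_j),$$

and let $\mu(t)$ be the smallest level. The pair is a *neighbor pair* if $j=i+1$ or $i\ge m$.

**Lemma 1.**

- (a) $|X_{kl}|\le\eta e^{-(y_i-y_j)}$ and $E_t|X_{kl}|\le Ce^{-2(y_{\min(i,m)}-y_j)}$.
- (b) A tied pair has $b_{kl}=0$. For a strict pair, $b_{kl}$ favors the better document, and $E_t|X_{kl}|+v_{kl}\le C|b_{kl}|$.
- (c) Every pair has $|b_{kl}|+v_{kl}\le Ce^{-\lambda_{kl}}$. Neighbor pairs have $|b_{kl}|+v_{kl}\ge ce^{-\lambda_{kl}}$.
- (d) A neighbor pair attains $\mu$, and every non-neighbor pair has level at least $5\mu/3$.

*Proof.* As in [1], put $\omega=P(R)P(R^*)/(P(R)+P(R^*))$. This is within a factor two of $\min(P(R),P(R^*))$. Also, $\psi(x)$ is within a factor four of $e^{-|x|}$. Summing over unordered pairs $\{R,R^*\}$ gives

$$b_{kl}=\eta\psi\sum\omega\,(q_{kl}-q_{lk}),\qquad E_t|X_{kl}|=\eta\psi\sum\omega\,(q_{kl}+q_{lk}).\tag{1}$$

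For a tied pair, Assumption 1 gives $q_{kl}=q_{lk}$ and $v_{kl}=\eta^2\psi^2\sum\omega\, q_{kl}$. There are finitely many lists, so Assumption 2 gives (b).

If $i\le m$, a list that places rank $j$ before rank $i$ has probability at most $e^{y_j-y_i}$. If $i>m$ and both documents are displayed, a head document is still available when each is placed. Such a list has probability at most $e^{y_i-y_m}e^{y_j-y_m}$. This proves (a) and the upper bound in (c).

For the lower bound, place the neighbor pair at positions $\min(i,m)$ and $\min(i,m)+1$, and fill the other positions in score order. Both orders of the pair have probability at least $n^{-K}$ times the bound just given, and Assumption 3 applies.

For (d), let $\mu'$ be the smallest level of a neighbor pair. A non-neighbor pair is joined by the chain of ranks $i,i+1,\dots,\min(j,m)$, followed by $j$ if $j>m$. There are at least two links. Each has length at least $\mu'/3$, and a strict link has length at least $\mu'/2$. A strict pair has a strict link, so its level is at least $5\mu'/3$. A tied pair has level at least $2\mu'$. ∎

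**Lemma 2.** For $T\ge2$ and $t\le T$, we have $|s_k(t)|\le C\log T$. Furthermore,
$$E\sum_{t\le T}|b_{kl}|\le C\log T,\qquad E\sum_{t\le T}e^{-\mu(t)}\le C\log^2T.$$

*Proof.* Let $M_i=y_1+\dots+y_i$ and $\bar M_i=\max_{t\le T}M_i$. While $y_i-y_{i+1}\ge\log T+C$, each step changes $M_i$ by at most $C/T$. Go back from the time of the maximum to the last time at which the gap was smaller. Since the gap equals $2M_i-M_{i-1}-M_{i+1}$, we obtain
$$2\bar M_i-\bar M_{i-1}-\bar M_{i+1}\le\log T+C.$$
With $\bar M_0=\bar M_n=0$, this bounds the scores.

The drift of $\sum_k\gamma_ks_k$ is at least $c\sum_{k<l}|b_{kl}|$, which gives the first expectation bound. The drift of $\|s\|^2$ is
$$2\sum_{k<l}(s_k-s_l)b_{kl}+E_t\|s(t+1)-s(t)\|^2.$$
Clicked documents only gain and unclicked documents only lose, so the last term is at least each $v_{kl}$. Hence $E\sum_{t\le T}v_{kl}\le C\log^2T$, and Lemma 1(c,d) finishes the proof. ∎

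### 4.2 Active pairs

For a horizon $T$ and a small rational $\varepsilon>0$, put
$$L=\log T,\qquad\delta=\varepsilon L,\qquad\lambda(t)=\min(\mu(t),L).$$
A pair is *active* at time $t\le T$ if $\lambda_{kl}\le\lambda+\delta$. The time is *calm* if $\lambda>3\delta$, and *typical* if $\lambda\ge L-\delta$.

A fixed set of documents is *protected* on a time interval if, whenever an active pair has exactly one member in the set, that member has the strictly higher grade.

**Lemma 3.** Almost surely, for every rational $\varepsilon>0$, the following hold as $T\to\infty$, uniformly over intervals $I\subseteq[1,T]$.

- (a) $\sum_{t\le T}e^{-\mu(t)}\le T^{o(1)}$. Thus all but $o(T)$ times are typical.
- (b) A pair that is inactive throughout $I$ has $\sum_IX_{kl}=o(L)$.
- (c) A strict pair has $\sum_IX_{kl}=\sum_Ib_{kl}+o(L)$, and its inactive times contribute $O(1)$ to $\sum_I|b_{kl}|$.
- (d) The total score of a set protected on $I$ falls by at most $o(L)$ over $I$.

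*Proof.* By Lemma 2 and summation by parts, $\sum_tt^{-\varepsilon}e^{-\mu(t)}$ has finite expectation. This gives (a).

For any horizon, inactivity implies $e^{-\lambda_{kl}}\le t^{-\varepsilon}(e^{-\mu(t)}+1/t)$. This last event is determined by the past, and $\sum(|b_{kl}|+v_{kl})$ over its occurrences has finite expectation. The sum of $X_{kl}$ over these occurrences therefore converges. This proves (b) and the second part of (c).

For a strict pair, Lemmas 1(b) and 2 give $E\sum_tv_{kl}/\log^2(t+1)<\infty$. The martingale strong law gives the first part of (c). For (d), apply (c) to the pairs that favor the set, and (b) to its other boundary pairs. ∎

The rest of this section is deterministic, on a sample path satisfying Lemma 3. Single steps have size $O(1)$, so endpoints of time intervals may be included or omitted.

Define the *front* $F=y_m-\lambda/2$. The definitions and Lemma 1(d) give four facts.

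- **(G1)** The scores in an active pair differ by at most $(\lambda+\delta)/2$, which is at most $2\delta$ at non-calm times. Also, $\lambda\le3(y_i-y_{i+1})$ for $i\le m$.
- **(G2)** Members of active pairs have scores at least $F-\delta$. A tail document whose grade differs from the grade at rank $m$ has score at most $F$.
- **(G3)** At calm times, only neighbor pairs are active.
- **(G4)** For a tied pair at ranks $\ge m$ with $s_k\ge s_l$, we have $\lambda_{kl}-\lambda=(s_k-F)-3(s_l-F)$. This expression increases with $F$.

The next lemma limits how far transfers within a protected set can lower its members. Put $A=2n10^n$.

**Lemma 4.** Let $U$ be protected on an interval, with sorted scores $y'_1\ge y'_2\ge\cdots$. Let $i\le|U|$, $x\ge\delta$ and $h\in\mathbb R$ satisfy:

1. initially $y'_i\ge h+Ax$;
2. either $i=|U|$, or all scores in $U$ remain at least $h$;
3. for $w\in[x,Ax]$, whenever $y'_i\le h+w$, no active pair in $U$ joins a score $\le h+w$ to a score $\ge h+4w$.

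Then, for large $T$, we have $y'_i\ge h+x$ throughout the interval.

*Proof.* For $a\le i$, let $\Psi_a=\sum_{j\ge a}(y'_j-h)$ and $\theta_a=10^{i-a}nx$. Initially $\Psi_a\ge2\theta_a$. Suppose $\Psi_a$ is the first of these sums to fall below its threshold $\theta_a$. Until then, all summands are nonnegative.

Consider its final descent from $2\theta_a$ to $\theta_a$. If $a=1$, this contradicts Lemma 3(d). Otherwise put $w=2\theta_a$. During the descent, $y'_a-h\le w$ and $y'_{a-1}-h=\Psi_{a-1}-\Psi_a\ge4w$. The documents counted by $\Psi_a$ thus form a fixed protected set, which again contradicts Lemma 3(d). Hence $y'_i-h\ge\Psi_i/n\ge x$. ∎

The proof uses only Lemma 3(d). Its mirror image therefore bounds scores from above in a set whose complement is protected.

### 4.3 The head stabilizes

The *pattern* at a given time is the sequence of grades in the head. Call a pattern *persistent* if $\limsup\mu(t)/\log t>0$ along its occurrences. One exists by Lemma 3(a). Let $\pi$ be the lexicographically largest persistent pattern. Choose $\beta\in(0,1/4)$ such that infinitely many times have pattern $\pi$ and $\mu(t)\ge2\beta\log t$. We call these *starting times*.

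At a starting time $t_0$, define the following sets and *barrier gaps*.

- For each $i<m$ with $\pi_i>\pi_{i+1}$, let $U_i$ be the top $i$ documents. Its barrier gap is $\min_{U_i}s-\max_{U_i^c}s$.
- Let $B$ be the tail documents with grade below $\pi_m$, and let $H=B^c$. The barrier gap is $y_m-z$, where $z=\max_Bs$.

Statements about $z$ are omitted if $B$ is empty.

**Lemma 5.** Fix $\varepsilon$. On any sufficiently late interval on which all barrier gaps exceed $3\delta$:

- (a) The pattern is lexicographically at least $\pi$, and equals $\pi$ at calm times.
- (b) The sets $U_i$ and $H$ are protected. Active pairs that leave $U_i$ or meet $B$ occur only at calm times, and the former occupy ranks $i,i+1$.
- (c) $z\le F$, and $z(t')\le z(t)+A\delta$ for $t'\ge t$.

*Proof.* The barriers divide the head into blocks, and $\pi$ lists each block in nondecreasing order. Documents outside $B$ that could enter the last block have grade at least $\pi_m$. Thus $\pi$ is the smallest pattern compatible with the barriers. Larger patterns are not persistent, so they do not occur at late calm times. This proves (a).

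A pair that leaves $U_i$ or meets $B$ has level above $6\delta$. If it is active, the time is calm and it is a neighbor pair. Part (a) now gives (b).

At calm times, $z\le F$ follows from (G2). At other times it follows from $z<y_m-3\delta$. By (G2), active pairs within $B$ therefore have distance at most $\delta$. The mirror image of Lemma 4, with $i=|B|$ and $x=\delta$, gives (c). ∎

**Lemma 6.** There are a starting time $t_0$ and a constant $c_1>0$, both depending on the sample path, such that all barrier gaps exceed $c_1\log t$ for all $t\ge t_0$.

*Proof.* Take $\varepsilon$ sufficiently small in terms of $\beta$ and $n$, take $t_0$ large, and put $T=2t_0$. Then $\lambda(t_0)\ge\beta L$, so the barrier gaps start at $\beta L/2$ or more. Suppose that $t_1\le T$ is the first time at which one of them is at most $3\delta$. Lemma 5 applies until $t_1$.

*Case 1: the gap belongs to $U_i$.* For $1\le a\le i$ and $1\le a'\le n-i$, put
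$$\Psi_{a,a'}=\sum_{j=i-a+1}^{i}\ \sum_{j'=i+1}^{i+a'}(y_j-y_{j'}),\qquad\theta_{a,a'}=(10n)^{a+a'}\delta.$$
Each sum starts above twice its threshold, and $\Psi_{1,1}$ ends below its threshold. Take the first sum to fall below its threshold $\theta$, and consider its final descent from $2\theta$.

During this descent, (G1) gives $\lambda\le6\theta$, so active pairs have distance below $4\theta$. If $a<i$, then
$$y_{i-a}-y_{i-a+1}\ge(\Psi_{a+1,a'}-2\Psi_{a,a'})/n\ge6\theta.$$
The same bound holds for the gap below rank $i+a'$, if there is one. The two groups in the sum are thus fixed, and have no active pairs with other documents. The upper group is protected, as is the complement of the lower group. By Lemma 3(d), the descent is impossible.

*Case 2: the gap belongs to $B$.* Put $h=z(t_1)-(A+2)\delta$. Lemma 5(c) gives $F\ge h+2\delta$ until $t_1$, so documents below $h+\delta$ belong to no active pair.

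Let $U$ consist of the documents of $H$ whose score is at least $h+\delta$ at some time in $[t_0,t_1]$. This set is protected and always contains the head. By Lemma 3(b), its scores are at least $h$ throughout.

Apply Lemma 4 with $i=m$ and $x=(A+6)\delta$. Condition 1 holds because $y_m(t_0)-h\ge\beta L/2$. Condition 3 follows from (G1), because $y_m\le h+w$ implies $\lambda\le2w$. We obtain $y_m(t_1)\ge z(t_1)+4\delta$, a contradiction.

The barriers therefore hold until $2t_0$. The interval $(t_0,2t_0]$ contains a typical time. By Lemma 5(a), it is a new starting time with the same sets. Iterating proves the lemma with $c_1=3\varepsilon$. ∎

### 4.4 The gaps

*Proof of Theorem 1.* Keep $c_1$ fixed, and now let $\varepsilon$ be arbitrarily small. Take a large $T$ and a typical time $t^*\in[\sqrt T,T]$, and put $J=[T^{4\varepsilon/c_1},t^*]$. By Lemma 6, Lemma 5 applies on $J$.

We write $a\lesssim b$ for $a\le b+O(\delta)$, with a constant independent of $\varepsilon$ and $T$. We write $a\approx b$ if both directions hold. By Lemma 2, all scores are $\approx0$ at the start of $J$.

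Let $F_*=\min_JF$, attained at $\tau^*$. Then $F_*\lesssim0$. By (G2) and Lemma 3(b),
$$s_k\gtrsim F_*\quad\text{on }J,\text{ for every }k.\tag{2}$$
Together with Lemma 5(c), this shows that all scores in $B$ are $\approx F_*$ at both $\tau^*$ and $t^*$. Since $H$ is protected, the sum $\Sigma=\sum_Hs$ satisfies
$$\Sigma(\tau^*)\approx\Sigma(t^*)\gtrsim\Sigma(t)\qquad(t\in J).\tag{3}$$

**Step 1: no better document remains in the tail.** Let $S$ be the tail documents at $t_0$ with grade above $\pi_m$, and suppose $S\ne\emptyset$. These are exactly the documents with such grades that lie outside every $U_i$. They are in the tail at calm times, so Lemma 5(b) shows that $S$ is protected. Hence $\max_Ss\gtrsim0$, and (G2) gives $F\gtrsim0$ at calm times.

Every active pair now either has both scores $\gtrsim0$ or has distance at most $2\delta$. Apply Lemma 4 to all documents, with $i=n$, $x=\delta$ and $h$ a sufficiently negative multiple of $\delta$. All scores are $\gtrsim0$, and hence $\approx0$ because they sum to zero. For small $\varepsilon$, this contradicts the typicality of $t^*$.

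Thus, at calm times, all documents of $H$ at ranks $\ge m$ have grade $\pi_m$. From here on, $p=|H|$, and $y_1\ge\dots\ge y_p$ are the sorted scores within $H$. Throughout $J$,
$$y_j-F\lesssim3^{m-j}\lambda/2\qquad(m\le j\le p).\tag{4}$$
This follows from (G4) at calm times, and from $y_j-F\le\lambda/2$ at other times.

**Step 2: $H$ separates from $B$.** Suppose $B\neq\emptyset$. Let $t_B$ be the first time in $J$, if any, with $z\le-C_1\delta$, where $C_1$ is a large constant. Before $t_B$ we have $F\gtrsim0$, so the argument for (2) shows that all scores are $\approx0$. We claim that
$$y_p(t)\ge z(t)+\delta\qquad(t\in J,\ t\ge t_B).\tag{5}$$

Apply Lemma 4 to $H$ up to time $t$, with $i=p$, $h=z(t)-A\delta$ and $x=(A+1)\delta$. Lemma 5(c) gives $h\le-C_1\delta$, so condition 1 holds. It also gives $F\ge h$.

A pair violating condition 3 has distance at least $3w$. It is therefore a neighbor pair at a calm time. If both members are in the head, then $\lambda\le2w$, contradicting (G1). Otherwise (G4) gives $\lambda_{kl}-\lambda\ge w>\delta$, contradicting activity. This proves (5).

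**Step 3: how transfers from $B$ are shared.** Suppose $l\in B$ belongs to an active pair at a time $t\ge t_B$. The time is calm, so the first $m$ score gaps exceed $\delta$. Let $k\in H$ have rank at least $m$, and write $\nu_k=e^{s_k-y_m}$ and $\nu_l=e^{s_l-y_m}$.

Let $R$ show ranks $1,\dots,m-1$ in order, followed by $l,k$. Then $P(R)=(1+o(1))\nu_k\nu_l$. Any other list with $l$ before $k$ deviates from the score order before position $m$, and has probability at most $e^{-\delta}\nu_k\nu_l$. So $R$ dominates the sum in (1).

If $k$ has rank $m$, then $P(R^*)/P(R)\to\infty$. If $k$ is in the tail, this ratio tends to one. By (5), $\psi(s_k-s_l)=(1+o(1))\nu_l/\nu_k$. Consequently,
$$b_{kl}=(1+o(1))\,\eta D\nu_l^2\cdot\begin{cases}1,&k\text{ has rank }m,\\1/2,&k\text{ is in the tail}.\end{cases}\tag{6}$$
Here $D=q_{kl}(R)-q_{lk}(R)>0$ is the same for all these $k$, by Assumption 1.

Define $\kappa_j=0$ for $j<m$. For $m\le j\le p$, let $\kappa_j$ be proportional to $3^{-j}$, with sum one. Consecutive drifts in (6) have ratio below three, so ranks $m,\dots,j$ receive at most the fraction $\kappa_m+\dots+\kappa_j$ of their total. All other drifts between $B$ and $H$ belong to inactive pairs.

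**Step 4: a maximum principle.** For $j\le p$, define
$$Q_j=\sum_{i\le j}(y_i-\kappa_i\Sigma),\qquad\bar Q_j=\max_JQ_j,\qquad\bar y_j=\bar Q_j-\bar Q_{j-1}+\kappa_j\Sigma(t^*).$$
Note that $Q_0=Q_p=0$. For $j<m$, let $\ell_j$ be $1/2$, $1/3$ or $0$ according as $\pi_j$ is greater than, equal to or smaller than $\pi_{j+1}$. We claim that
$$\bar y_j-\bar y_{j+1}\lesssim\ell_jL\quad(j<m),\qquad\bar y_j-F_*\lesssim3(\bar y_{j+1}-F_*)\quad(m\le j<p).\tag{7}$$

Call $j$ *tight* at a time if its inequality in (7) holds with $y$ in place of $\bar y$, with error $C_2\delta$. For large $C_2$, every $j$ is tight at the start of $J$ and, if $B\ne\emptyset$, before $t_B$.

Consider an interval on which $j$ is not tight. There $y_j-y_{j+1}>2\delta$, using (2) if $j\ge m$. The top $j$ documents of $H$ are therefore fixed. Any active pair joining them to the rest of $H$ is a neighbor pair at a calm time. We check that $Q_j$ rises by at most $o(L)$.

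- If $j<m$, the only active pair that can leave these documents occupies ranks $j,j+1$. If $\ell_j>0$, its level exceeds $L+\delta$, so it is inactive. If $\ell_j=0$, it favors the lower document. Lemma 3(d) applies to the complement.
- If $j\ge m$, then (G4) and $F\ge F_*$ show that all pairs joining these documents to the rest of $H$ are inactive. By Step 3 and Lemma 3(c), transfers from $B$ raise $Q_j$ by at most $o(L)$.

Hence $Q_j(\tau)\approx\bar Q_j$ at some tight time $\tau$. Put $\Delta=\Sigma(t^*)-\Sigma(\tau)\gtrsim0$. Then
$$\bar y_j\lesssim y_j(\tau)+\kappa_j\Delta,\qquad\bar y_{j+1}\gtrsim y_{j+1}(\tau)+\kappa_{j+1}\Delta.$$
Since $\kappa_j=0$ for $j<m$ and $\kappa_j=3\kappa_{j+1}$ for $j\ge m$, this proves (7).

**Step 5: comparison at $t^*$.** Put $d_j=\bar y_j-y_j(t^*)$. Then $d_1\ge0$ and $\sum_{j\le p}d_j=0$.

At $t^*$, tied head gaps are $\gtrsim L/3$ and strict head gaps are $\gtrsim L/2$. Thus (7) gives
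$$0\le d_1\lesssim d_2\lesssim\dots\lesssim d_m,\tag{8}$$
with an increase of $\gtrsim L/2$ wherever $\pi_j<\pi_{j+1}$.

Let $\zeta=\sum_{j=m}^p3^{m-j}$. By (3) and $\bar Q_{m-1}\ge Q_{m-1}(\tau^*)$, we have $\sum_{j\ge m}\bar y_j\lesssim\sum_{j\ge m}y_j(\tau^*)$. Combining this with (7) and (4) gives
$$\zeta(\bar y_m-F_*)\lesssim\sum_{j=m}^p(\bar y_j-F_*)\lesssim\sum_{j=m}^p(y_j(\tau^*)-F_*)\lesssim\zeta L/2.$$
Therefore
$$\bar y_m\lesssim F_*+L/2\le F(t^*)+L/2\approx y_m(t^*).$$
By (8), it follows that $d_1,\dots,d_m\approx0$ and $F(t^*)\approx F_*$. So $\pi$ is nonincreasing, and the head gaps are $\approx\ell_jL$. Step 1 then gives $\pi=(\gamma_1,\dots,\gamma_m)$. By Lemmas 5(a) and 6, this is the pattern at all late times, and $p$ has the value stated in the theorem.

For $m<j\le p$, (4) and (7) give
$$y_j(t^*)-F_*\lesssim3^{m-j}L/2\lesssim\bar y_j-F_*.$$
The $d_j$ sum to zero, so both inequalities hold with $\approx$. Finally, all scores in $B$ are $\approx F_*\approx y_m(t^*)-L/2$.

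The claimed ratios thus hold within $O(\varepsilon)$ at all but $o(T)$ times up to $T$. Letting $\varepsilon$ decrease sufficiently slowly gives a single set of density one. ∎

This answers **RQ1**. Within the head, PDGD separates equally relevant documents by two thirds of the gap that it assigns to a real preference. Below grade $\gamma_m$, it does not separate documents at all on the logarithmic scale.

## 5 Results and Analysis

Let $r_t$ be the probability, given the current scores, that the displayed grades differ from $(\gamma_1,\dots,\gamma_K)$. Put $\mathrm{Reg}_T=\sum_{t\le T}r_t$. There are finitely many lists, so the corresponding regret in NDCG@$K$ is within constant factors of $\mathrm{Reg}_T$.

### 5.1 User experience in the long run

**Theorem 2.** *In the setting of Theorem 1, put*
$$\alpha=\begin{cases}1/2,&\gamma_K=\gamma_n,\\1/6,&\gamma_{K-1}=\gamma_K>\gamma_n,\\0,&\gamma_{K-1}>\gamma_K>\gamma_n.\end{cases}$$

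- *(a) Almost surely, $r_t=t^{-\alpha+o(1)}$ along a set of density one. Hence $\mathrm{Reg}_T\ge T^{1-\alpha-o(1)}$. For $\alpha\in\{0,1/2\}$, we have $\mathrm{Reg}_T=T^{1-\alpha+o(1)}$.*
- *(b) If $\alpha=0$ and only one document has grade $\gamma_{K-1}$, then $\limsup_TE[\mathrm{Reg}_T]/T>0$.*

*Proof of (a).* Extend the sampled list to a full Plackett–Luce ordering. Suppose the top $K$ ranks form an optimal list. Then an error requires some document $l$ to precede a better document $k$ from those ranks, which has probability at most $e^{s_l-s_k}$.

If $\gamma_K=\gamma_n$, this applies at all late times, and $k$ must be in the head. Hence $r_t\le Ce^{-\mu(t)/2}$. Cauchy–Schwarz and Lemma 3(a) give
$$\mathrm{Reg}_T\le O(1)+C\Big(T\sum_{t\le T}e^{-\mu(t)}\Big)^{1/2}\le T^{1/2+o(1)}.\tag{9}$$
Some $i\le m$ has $\gamma_i>\gamma_{i+1}$, and the score order with these two ranks swapped is sampled with probability at least $ce^{y_{i+1}-y_i}$. Theorem 1 now gives $r_t=t^{-1/2+o(1)}$.

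If $\gamma_m=\gamma_K>\gamma_n$, then along the times of Theorem 1 the top $K$ ranks form an optimal list. Their smallest distance to a worse document is $(\frac12-\frac13+o(1))\log t$, which gives the upper bound. Replacing rank $K$ by rank $n$ gives the lower bound.

In the third case, all tail scores are within $o(\log t)$ of each other along those times. The worst document is therefore shown last with probability $t^{-o(1)}$. ∎

*Proof of (b).* Here $B=\{K,\dots,n\}$. Fix a large constant $G$. Let $\tau$ be the first time $t\ge t_0$ at which document $m$ fails to be at least $G$ below all better documents and at least $G$ above $B$. By Lemma 6, we can fix a deterministic $t_0$ with $P(\tau=\infty)\ge1/2$.

Put $\xi_t=e^{-2(s_m-z)}$ and $W_t=z-\min_Bs$. We bound two drifts for $t_0\le t<\tau$.

First, let $Y=\sum_{k<m}X_{mk}$, and let $Z$ be the sum of $|X_{kl}|$ over pairs meeting $B$. Lemma 1 gives $E_tZ\le C\xi_t$, $E_tY\le0$ and $E_tY^2\le Ce^{-G}|E_tY|$. Thus $E_te^{2Y}\le1$ for large $G$. The increment of $s_m-z$ is at most $Y+2Z$, so
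$$E_t[1/\xi_{t+1}]\le(1+C\xi_t)/\xi_t=1/\xi_t+C.$$
Consequently,
$$E[\xi_t^{-1};\tau>t]\le Ct.\tag{10}$$

Second, let $V=\sum_{l\in B}(s_l-\bar s)^2$, where $\bar s$ is the mean score in $B$. By Lemma 1(a), transfers within $B$ and all second-order terms contribute at most $C\xi_t$ to the drift of $V$.

Let $u_l\ge0$ be the expected transfer from $l$ to the head. Then $u_l\le C\xi_te^{-2(z-s_l)}$, and the top document of $B$ has $u_l\ge c\xi_t$. These transfers contribute
$$-2\sum_lu_l(s_l-\bar s)=-2(z-\bar s)\sum_lu_l+2\sum_lu_l(z-s_l)\le-c\,\xi_tW_t+C\xi_t.$$
Since $V\ge0$ and $\xi_t\le C\sum_{k<l}|b_{kl}|$, Lemma 2 gives
$$\sum_{t=t_0}^TE[\xi_tW_t;\tau>t]\le C\log T.\tag{11}$$

For $N>0$, the event $W_t>N^2$ requires $\xi_t<1/(Nt)$ or $\xi_tW_t>N/t$. By (10), (11) and Markov's inequality,
$$\sum_{t=t_0}^T\frac1tP(W_t>N^2,\ \tau>t)\le\frac CN\log T.$$
Fix $N$ with $C/N\le1/4$. On the event $\{W_t\le N^2,\tau>t\}$, the worst document is shown last with probability at least $n^{-K}e^{-N^2}$. Hence $\sum_{t\le T}E[r_t]/t\ge c\log T$ for large $T$. By summation by parts, this is incompatible with $E[\mathrm{Reg}_T]=o(T)$. ∎

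We answer **RQ2** negatively. Part (b) applies whenever the grades are distinct and $n>K$, for every constant learning rate and every initialization.

### 5.2 A hidden position

The profile in Theorem 1 suggests a repair: make the unresolved position one that the user never sees. For $K<n$, modify PDGD as follows.

1. Sample $K+1$ documents and display the first $K$.
2. Infer the usual preferences among the displayed documents.
3. If position $K$ is clicked, also infer $R_K>_cR_{K+1}$.
4. Update as before, computing $\rho$ from the lists of length $K+1$.

For given scores, the displayed list has the same distribution as before. The weights of displayed pairs are also unchanged, because the final sampling factor cancels in $\rho$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Suppose also that, with the other positions fixed, the click probability at position $K$ is positive and strictly increasing in the grade shown there. Then, for every $\eta>0$ and every initialization, the modified algorithm has $\mathrm{Reg}_T\le T^{1/2+o(1)}$ almost surely.*

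*Proof.* Section 4 uses the inference rule only through Assumptions 1–3 and the fact that scores move from unclicked to clicked documents. These properties hold for the extended lists. For positions $K,K+1$, the quantity $q_{kl}$ is the click probability of $k$ at position $K$. Other pairs involving the hidden position have $q_{kl}=q_{lk}=0$.

Theorem 1 therefore applies with $m=K$. At all late times, the top $K$ ranks form an optimal list and lie in the head. Thus $r_t\le Ce^{-\mu(t)/2}$, and (9) follows. ∎

This answers **RQ3** positively, at the cost of one extra sample and at most one extra pair per impression.

## 6 Conclusion

We have determined the long-run score gaps of PDGD with one score per document. The algorithm sorts its first $K-1$ ranks for every constant learning rate. Its confidence grows even between equally relevant documents, yet its last displayed position can remain unresolved and prevent sublinear regret. One hidden position removes this failure.

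Several questions remain open. For $\alpha=1/6$, we determined the error probability at almost all impressions, but proved only the lower bound $T^{5/6-o(1)}$ for cumulative regret. We have not bounded the time needed to reach the asymptotic regime. Finally, shared features could let the head supply information about the last position, and it remains to determine which feature models achieve this.
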